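# WHICH CUTTER MAPPINGS ARE SUBGRADIENT PROJECTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth, strictly convex, and reflexive Banach space, we characterize the subgradient projections of continuous convex functions as the fixed-point closed cutter mappings of type (P) that satisfy a multiplicative cyclic inequality. We then determine which resolvents, proximal mappings, and linear mappings are subgradient projections. In particular, the resolvent of an everywhere defined continuous monotone operator $A$ with a zero is a subgradient projection exactly when $A/\|A\|^2$ is a gradient outside the zero set.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 52A41.

*Key words and phrases.* Banach space, cutter mapping of type (P), cyclic monotonicity, proximal mapping, resolvent, subgradient projection.

## 1. Introduction

This paper has two purposes. The first is to recognize subgradient projections among cutter mappings of type (P) from their values alone. The second is to find out how subgradient projections are related to resolvents of maximal monotone operators, which are the other standard source of cutter mappings.

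Let $E$ be a smooth, strictly convex, and reflexive real Banach space with normalized duality mapping $J$. A mapping $T\colon E\to E$ is of type (P) [2] if

$$\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle\ge 0 \tag{1.1}$$

for all $x,y\in E$. It is a cutter mapping of type (P) [11] if its fixed point set $\mathcal F(T)$ is nonempty and

$$\langle Tx-y,J(x-Tx)\rangle\ge 0 \tag{1.2}$$

for all $x\in E$ and $y\in\mathcal F(T)$. Metric projections have both properties, and they can be generalized in two directions:

- The resolvent $J_A=(I+J^{-1}A)^{-1}$ of a maximal monotone operator $A\colon E\to2^{E^*}$ is of type (P), with $\mathcal F(J_A)=A^{-1}0$. If $A=\partial f$, it is called the proximal mapping of $f$.
- Let $g\colon E\to\mathbb R$ be continuous and convex with $C=\{x:g(x)\le0\}\neq\emptyset$, and let $h$ be a selection of $\partial g$. The subgradient projection $P_{g,h}$ is the identity on $C$ and is given outside $C$ by

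$$P_{g,h}(x)=x-\frac{g(x)}{\|h(x)\|^2}J^{-1}h(x). \tag{1.3}$$

Subgradient projections go back to Polyak [14]; see [7, 13] for their theory in Hilbert spaces. Aoyama and Kohsaka [1] proved that (1.3) is a cutter mapping of type (P) and pointed out that it need not be of type (P). This leaves open which cutter mappings, and in particular which resolvents, have the form (1.3).

The closest earlier work is that of Bauschke, Wang, Wang, and Xu [8] in $\mathbb R^n$. They characterized subgradient projections, and recovered $g$ from $T=P_{g,h}$, through the relation between $(x-Tx)/\|x-Tx\|^2$ and the derivative of $\log g$. They also showed, under additional conditions, that a linear subgradient projection is a convex combination of the identity and an orthogonal projection.

We prove the following results in every space $E$ as above, with no differentiability assumption on $g$:

- A mapping is a subgradient projection if and only if it is a fixed-point closed cutter mapping of type (P) and satisfies the cyclic inequality (3.4) for cycles of every length (Theorem 3.2).
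- If $J_A$ is a subgradient projection, then so is $J_{\lambda A}$ for every $\lambda>0$ (Theorem 4.3). If $A\colon E\to E^*$ is continuous and has a zero, this happens exactly when $A/\|A\|^2$ is a gradient outside $A^{-1}0$ (Theorem 4.4).
- The proximal mapping of a proper lower semicontinuous convex function $f$ with nonempty set $C$ of minimizers is a subgradient projection if and only if, on each component of $E\setminus C$, $f$ depends only on the distance to $C$ (Theorem 5.2).
- Every linear subgradient projection is a convex combination of the identity and the metric projection onto a closed subspace (Theorem 6.1).

The first result is a counterpart of Rockafellar's theorem on cyclic monotonicity [15] and of the cyclic description of proximal mappings in Hilbert spaces [10]. Its proof adapts Rockafellar's construction. Multiplicative cyclic conditions also occur in revealed preference theory [17] and for the polar cost in optimal transport [3], and the use of chain connectedness to keep a potential finite is known from [3, 9]. The second result should be compared with Moreau's theorem [12], by which a resolvent in a Hilbert space is a proximal mapping exactly when it is a gradient.

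The sections are arranged in the following way. Section 2 collects notation and known facts. Section 3 contains the characterization and examples showing that its conditions are needed. Sections 4, 5, and 6 treat resolvents, proximal mappings, and linear mappings, respectively.

## 2. Preliminaries

In what follows, $E$ is always a smooth, strictly convex, and reflexive real Banach space. The mapping $J\colon E\to E^*$ is then a homogeneous, norm-to-weak continuous bijection. We write $[t]_+=\max\{t,0\}$ and denote Gâteaux derivatives by $\nabla$. A mapping of an open subset of $E$ into $E^*$ is called a *gradient* if it equals $\nabla u$ for some real function $u$ on that set.

A mapping $T\colon E\to E$ is *fixed-point closed* [6] if $x\in\mathcal F(T)$ whenever $x_n\to x$ and $x_n-Tx_n\to0$. This is the condition (Z3) of [1] for a constant sequence of mappings. Every continuous mapping satisfies it.

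For a nonempty closed convex set $C$, we denote the metric projection by $P_C$ and the distance function by $d_C$. The next two lemmas are known.

**Lemma 2.1** ([16, Corollary 6.5.5]). *If $x\in E$ and $z\in C$, then $z=P_Cx$ if and only if $\langle z-y,J(x-z)\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2** ([1, Lemmas 3.2 and 5.1]). *The fixed point set of a cutter mapping $T\colon E\to E$ of type (P) is closed and convex. Each $P_{g,h}$ is such a mapping, and $\mathcal F(P_{g,h})=\{x:g(x)\le0\}$.*

If $T$ is a cutter mapping of type (P) and $C=\mathcal F(T)$, then (1.2) gives

$$\|x-Tx\|^2\le\langle x-P_Cx,J(x-Tx)\rangle,\qquad\text{and so}\qquad\|x-Tx\|\le d_C(x). \tag{2.1}$$

If $T$ is of type (P), $z=x-Tx$, and $z'=x'-Tx'$, then (1.1) can be rewritten as

$$
\begin{aligned}
(\|z'\|-\|z\|)^2&+\big(\|z\|\|z'\|-\langle z',Jz\rangle\big)+\big(\|z\|\|z'\|-\langle z,Jz'\rangle\big)\\
&\le\langle x'-x,Jz'-Jz\rangle .
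\end{aligned}\tag{2.2}
$$

The three terms on the left are nonnegative. This yields the following continuity property; see also [2].

**Lemma 2.3.** *If $T\colon E\to E$ is of type (P) and $x_n\to x$, then $\|x_n-Tx_n\|\to\|x-Tx\|$ and $J(x_n-Tx_n)\rightharpoonup J(x-Tx)$.*

*Proof.* Set $z_n=x_n-Tx_n$ and $z=x-Tx$. By (2.2), we have $(\|z_n\|-\|z\|)^2\le\|x_n-x\|(\|z_n\|+\|z\|)$, so $\{z_n\}$ is bounded. Using (2.2) again, we obtain $\|z_n\|\to\|z\|$ and $\langle z,Jz_n\rangle\to\|z\|^2$. Each weak cluster point $z^*$ of $\{Jz_n\}$ therefore satisfies $\|z^*\|\le\|z\|$ and $\langle z,z^*\rangle=\|z\|^2$, which means that $z^*=Jz$. □

We also use some standard facts from [5, Chapters 1 and 2]. A finite lower semicontinuous convex function on $E$ is locally Lipschitz. A continuous monotone operator $A\colon E\to E^*$ is maximal monotone. If $f$ is proper, lower semicontinuous, and convex, then its Moreau envelope

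$$\psi(x)=\min_{y\in E}\Big\{f(y)+\tfrac12\|x-y\|^2\Big\} \tag{2.3}$$

is continuous, convex, and Gâteaux differentiable, with $\nabla\psi=J(I-J_{\partial f})$. In particular, $\nabla d_C(x)=J(x-P_Cx)/d_C(x)$ for $x\notin C$.

## 3. A characterization of subgradient projections

In this section, we describe subgradient projections by inequalities that involve only finitely many values of the mapping at a time.

Let $T\colon E\to E$ have a fixed point and set $\Omega_T=E\setminus\mathcal F(T)$. For $x\in\Omega_T$ and $y\in E$, define

$$v_T(x)=\frac{J(x-Tx)}{\|x-Tx\|^2},\qquad k_T(x,y)=\langle y-Tx,v_T(x)\rangle=1+\langle y-x,v_T(x)\rangle. \tag{3.1}$$

We omit the subscript when $T$ is clear. Condition (1.2) says that $k(x,\cdot)\le0$ on $\mathcal F(T)$. Since $k(x,\cdot)$ is affine and $k(x,x)=1$, it follows for a cutter mapping of type (P) that $[x,y]\subset\Omega$ whenever $k(x,y)>0$.

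We call $g\colon E\to[0,\infty)$ a *generator* of $T$ if $g^{-1}(0)=\mathcal F(T)$ and

$$g(y)\ge g(x)k(x,y)\qquad(x\in\Omega,\ y\in E). \tag{3.2}$$

In this case, if $x,y\in\Omega$ and both $k(x,y)$ and $k(y,x)$ are positive, then

$$\log k(x,y)\le\log g(y)-\log g(x)\le-\log k(y,x). \tag{3.3}$$

The following lemma carries over to our setting the relation between $v$ and $\log g$ used in [8].

**Lemma 3.1.** *Let $T\colon E\to E$ have a fixed point. Then the following hold:*

(i) *$T$ is a subgradient projection if and only if it has a generator. Each generator $g$ is continuous and convex, and $T=P_{g,h}$ for some selection $h$ of $\partial g$;*

(ii) *any two generators are proportional on each component of $\Omega$;*

(iii) *if $g$ is a generator and $v$ is norm-to-weak continuous, then $\nabla\log g=v$ on $\Omega$.*

*Proof.* We begin with (i). If $T=P_{g,h}$, then (1.3) gives $v=h/g$ on $\Omega$, and the subgradient inequality shows that $[g]_+$ is a generator. Conversely, a generator $g$ is the supremum of $0$ and the affine functions $g(x)k(x,\cdot)$, $x\in\Omega$. It is thus convex, lower semicontinuous, and finite, hence continuous. Put $h=gv$ on $\Omega$ and $h=0$ elsewhere. Then $h$ is a selection of $\partial g$, and $P_{g,h}(x)=x-J^{-1}v(x)/\|v(x)\|^2=Tx$ for $x\in\Omega$.

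To prove (ii), let $[x,y]\subset\Omega$ and $x_t=x+t(y-x)$. For a generator $g$, the function $t\mapsto g(x_t)$ is positive, Lipschitz, and convex on $[0,1]$, with subgradient $g(x_t)\langle y-x,v(x_t)\rangle$ at $t$. Hence

$$\log g(y)-\log g(x)=\int_0^1\langle y-x,v(x_t)\rangle\,dt .$$

The right side does not depend on $g$, and the components of the open set $\Omega$ are polygonally connected. This proves (ii).

Finally, (iii) follows from (3.3) by taking $y=x+tq$ with $q\in E$ and letting $t\to0$. □

We say that $T$ is *$n$-cyclic* if

$$\prod_{i=1}^n\big[\langle x_{i+1}-Tx_i,J(x_i-Tx_i)\rangle\big]_+\le\prod_{i=1}^n\|x_i-Tx_i\|^2 \tag{3.4}$$

for all $x_1,\dots,x_n\in E$, where $x_{n+1}=x_1$. Both sides vanish if some $x_i$ is a fixed point. Otherwise (3.4) reads $\prod_i[k(x_i,x_{i+1})]_+\le1$.

**Theorem 3.2.** *A mapping $T\colon E\to E$ is a subgradient projection if and only if it satisfies the following conditions:*

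(a) *$T$ is a cutter mapping of type (P);*

(b) *$T$ is fixed-point closed;*

(c) *$T$ is $n$-cyclic for every $n\in\mathbb N$.*

*Proof.* Suppose first that $T=P_{g,h}$, where $g$ is a generator. Lemma 2.2 gives (a). We have $g(x)=\|h(x)\|\|x-Tx\|$ for all $x$. Since $g$ is continuous and $h$ is locally bounded, (b) follows. Multiplying the inequalities $[k(x_i,x_{i+1})]_+\le g(x_{i+1})/g(x_i)$ around a cycle in $\Omega$, we obtain (c).

Suppose next that (a), (b), and (c) hold. We may assume that $\Omega\ne\emptyset$. For each component $D$ of $\Omega$, choose $p\in D$ and define

$$g_D(y)=\sup\Big\{\prod_{i=1}^n[k(x_i,x_{i+1})]_+ : n\in\mathbb N,\ x_1=p,\ x_2,\dots,x_n\in D,\ x_{n+1}=y\Big\}$$

for $y\in D$. By (c) and $k(p,p)=1$, we have $g_D(p)=1$. Extending a chain by one point shows that

$$g_D(y)\ge g_D(x)k(x,y)\qquad\text{if }x,y\in D\text{ and }k(x,y)>0. \tag{3.5}$$

Since $\|v(x)\|=1/\|x-Tx\|$, condition (b) implies that $v$ is locally bounded on $\Omega$. Each point of $D$ therefore has a neighborhood $V\subset D$ such that $k\ge1/2$ on $V\times V$. By (3.5), $g_D(y)\ge g_D(x)/2$ for all $x,y\in V$. Thus the set $\{y\in D:0<g_D(y)<\infty\}$ is open and closed in $D$. It contains $p$, so it equals $D$.

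Define $g=g_D$ on each component $D$ and $g=0$ on $\mathcal F(T)$. Inequality (3.2) is trivial if $k(x,y)\le0$. If $k(x,y)>0$, then $[x,y]\subset\Omega$ by (a), so $x$ and $y$ lie in the same component and (3.5) applies. Hence $g$ is a generator, and Lemma 3.1 completes the proof. □

Since $J$ is norm-to-weak continuous, (3.4) is preserved under pointwise strong convergence. This gives the following consequence.

**Corollary 3.3.** *A fixed-point closed cutter mapping of type (P) that is the pointwise strong limit of a sequence of subgradient projections is itself a subgradient projection.*

**Example 3.4.** Let $E=\mathbb R$. Define $Tx=x$ for $x\ge0$ and $Tx=x-1$ for $x<0$. Then (b) holds, and so does (c), because $k(x,y)=1+y-x\le e^{y-x}$. Condition (a) fails.

Now let $Tx$ equal $x$, $0$, and $1$ on $(-\infty,0]$, $(0,1]$, and $(1,\infty)$, respectively. Then (a) holds and (b) fails at $1$. We have $k(x,y)=y/x$ for $x\in(0,1]$ and $k(x,y)=(y-1)/(x-1)$ for $x>1$. A cycle with positive factors stays in one of these two intervals, and its product is $1$. Thus (c) holds.

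The next example is modeled on Asplund's example of rotations [4]. It shows that no bound on $n$ can be imposed in (c), even for linear firmly nonexpansive mappings.

**Example 3.5.** Let $E=\mathbb C$ be the Euclidean plane, $0<\alpha<\pi/2$, and

$$Tz=z-\tfrac12(\cos\alpha)e^{-i\alpha}z .$$

Since $\|2T-I\|=\sin\alpha$, the mapping $T$ is firmly nonexpansive, and it satisfies (a) and (b). We claim that $T$ is $n$-cyclic if and only if $n\alpha\le\pi$.

For $z\neq0$ and $\rho>0$, we have

$$k(z,\rho e^{i\theta}z)=2\rho\,\frac{\cos(\theta+\alpha)}{\cos\alpha}-1 .$$

If $n\alpha>\pi$, then $\rho=1$ and $\theta=-2\pi/n$ give a cycle of length $n$ whose factors all exceed $1$.

Let $n\alpha\le\pi$, and consider a cycle $z_{j+1}=\rho_je^{i\theta_j}z_j$ with positive factors. We may assume that $\varphi_j=\theta_j+\alpha\in(-\pi/2,\pi/2)$. Then $\prod_j\rho_j=1$ and $\sum_j\varphi_j\in n\alpha+2\pi\mathbb Z$, so the mean $\bar\varphi$ of the $\varphi_j$ satisfies $|\bar\varphi|\ge\alpha$. By the inequality $2t-1\le t^2$ and the concavity of $\log\cos$,

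$$\prod_{j=1}^nk(z_j,z_{j+1})\le\prod_{j=1}^n\frac{\cos^2\varphi_j}{\cos^2\alpha}\le\Big(\frac{\cos\bar\varphi}{\cos\alpha}\Big)^{2n}\le1 .$$

## 4. Resolvents which are subgradient projections

In this section, we show that for a mapping of type (P) with a fixed point the only obstruction is the integrability of $v$. We then express this condition in terms of the underlying monotone operator.

**Lemma 4.1.** *Every mapping $T\colon E\to E$ of type (P) is $2$-cyclic.*

*Proof.* Let $x,y\in E$, $a=J(x-Tx)$, and $b=J(y-Ty)$. By (1.1),

$$
\begin{aligned}
\langle y-Tx,a\rangle+\langle x-Ty,b\rangle
&=\langle y-Ty,a\rangle+\langle x-Tx,b\rangle-\langle Tx-Ty,a-b\rangle\\
&\le2\|a\|\|b\|.
\end{aligned}
$$

If both terms on the left are positive, their product is therefore at most $\|a\|^2\|b\|^2$. □

**Theorem 4.2.** *Let $T\colon E\to E$ be a mapping of type (P) with a fixed point. Then $T$ is a subgradient projection if and only if $v_T$ is a gradient on $\Omega_T$.*

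*Proof.* Necessity follows from Lemmas 2.3 and 3.1.

For sufficiency, let $v=\nabla u$, and set $g=e^u$ on $\Omega$ and $g=0$ elsewhere. It is enough to verify (3.2) when $k(x,y)>0$. Put $c=k(x,y)-1$ and $x_t=x+t(y-x)$ for $t\in[0,1]$. Since $T$ is a cutter mapping of type (P), we have $x_t\in\Omega$. Also $k(x,x_t)=1+tc>0$, so Lemma 4.1 gives

$$1-t\langle y-x,v(x_t)\rangle=k(x_t,x)\le\frac1{1+tc}.$$

Hence $\frac{d}{dt}u(x_t)\ge c/(1+tc)$ for $t\in(0,1]$. By the mean value theorem, $u(y)-u(x)\ge\log(1+c)$, which is (3.2). □

**Theorem 4.3.** *Let $A\colon E\to2^{E^*}$ be maximal monotone. If $J_A$ is a subgradient projection, then so is $J_{\lambda A}$ for every $\lambda>0$.*

*Proof.* Set $T=J_A$, $S=J_{\lambda A}$, and $\Omega=E\setminus A^{-1}0$, and let $g$ be a generator of $T$. For $x\in\Omega$, put

$$z(x)=\frac{x-Sx}{\lambda},\qquad\hat x=Sx+z(x)=x+(1-\lambda)z(x).$$

Since $Jz(x)\in A(Sx)$, we have $T\hat x=Sx$ and $\hat x-T\hat x=z(x)\ne0$. Thus we can define

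$$u(x)=\frac1\lambda\Big(\log g(\hat x)-(1-\lambda)\log\|z(x)\|\Big).$$

By Theorem 4.2, it suffices to prove that $\nabla u=v_S$.

Fix $x\in\Omega$ and $q\in E$. For small $|t|$, write $x_t=x+tq$, $z_t=z(x_t)$, and $s_t=\|z_t\|$. Lemma 2.3 gives $s_t\to s_0$ and $Jz_t\rightharpoonup Jz_0$ as $t\to0$. The right side of (2.2) for $S$ at the points $x$ and $x_t$ is therefore $o(t)$. Hence

$$(s_t-s_0)^2=o(t),\quad\langle z_t,Jz_0\rangle=s_0s_t+o(t),\quad\langle z_0,Jz_t\rangle=s_0s_t+o(t). \tag{4.1}$$

Let $c=\langle q,Jz_0\rangle/s_0^2$. Since $\hat x_t-\hat x=tq+(1-\lambda)(z_t-z_0)$, it follows that

$$
\begin{aligned}
k_T(\hat x,\hat x_t)&=1+tc+(1-\lambda)(s_t/s_0-1)+o(t),\\
k_T(\hat x_t,\hat x)&=1-tc+(1-\lambda)(s_0/s_t-1)+o(t).
\end{aligned}
$$

By the first relation in (4.1), both $\log k_T(\hat x,\hat x_t)$ and $-\log k_T(\hat x_t,\hat x)$ are of the form

$$tc+(1-\lambda)\log(s_t/s_0)+o(t).$$

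By (3.3), so is $\log g(\hat x_t)-\log g(\hat x)$. Consequently,

$$u(x_t)-u(x)=\frac{tc}\lambda+o(t)=t\langle q,v_S(x)\rangle+o(t),$$

as required. □

For continuous operators, the criterion can be stated without reference to the resolvent.

**Theorem 4.4.** *Let $A\colon E\to E^*$ be a norm-to-norm continuous monotone operator such that $C=A^{-1}0$ is nonempty. Then $J_A$ is a subgradient projection if and only if $x\mapsto Ax/\|Ax\|^2$ is a gradient on $E\setminus C$. If this mapping equals $\nabla w$, then a generator of $J_A$ is given by $g=0$ on $C$ and*

$$g(x)=\|x-J_Ax\|\exp w(J_Ax)\qquad(x\notin C). \tag{4.2}$$

*Proof.* Set $T=J_A$ and $\Omega=E\setminus C$.

We first prove necessity. Let $A_\lambda x=\lambda^{-1}J(x-J_{\lambda A}x)=A(J_{\lambda A}x)$. Monotonicity at the points $x$ and $J_{\lambda A}x$ gives $\|x-J_{\lambda A}x\|\le\lambda\|Ax\|$. Since $A$ is continuous, $A_\lambda\to A$ uniformly on compact sets as $\lambda\to0$. By Theorems 4.2 and 4.3, the field $A_\lambda/\|A_\lambda\|^2=\lambda v_{J_{\lambda A}}$ has integral zero along each closed polygon in $\Omega$. The continuous field $A/\|A\|^2$ inherits this property and is therefore a gradient.

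We next prove sufficiency. Let $\nabla w=A/\|A\|^2$. Then $w$ is of class $C^1$ on $\Omega$. Formula (4.2) makes sense because $A(Tx)=J(x-Tx)\neq0$ for $x\in\Omega$. For $y,z\in E$, the function

$$t\mapsto\langle z-y,A(y+t(z-y))\rangle$$

is nondecreasing, and within $\Omega$ it has the same sign as the derivative of $w(y+t(z-y))$. Hence $w$ is quasiconvex on convex subsets of $\Omega$, and

$$\langle z-y,Ay\rangle>0\quad\Longrightarrow\quad[y,z]\subset\Omega\ \text{ and }\ w(z)>w(y). \tag{4.3}$$

Fix $x\in\Omega$, and put $d=d_C(x)$ and $s=\|x-Tx\|$. Then $s<d$. Indeed, if $s=d$, then (2.1) and strict convexity would give $Tx=P_Cx\in C$.

For $0<r<d$, the function $w$ is weakly lower semicontinuous on the ball $B_r=\{y:\|y-x\|\le r\}$. It thus attains its minimum $m(r)$ on $B_r$ at some point $y_r$, and weak compactness shows that $m$ is lower semicontinuous. Put $s_r=\|Ay_r\|$. Since $\langle y-y_r,Ay_r\rangle\ge0$ for all $y\in B_r$, we have

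$$\langle x-y_r,Ay_r\rangle=rs_r .$$

Writing $y_r-Tx=(x-Tx)-(x-y_r)$ and using monotonicity, we obtain

$$0\le\langle y_r-Tx,Ay_r-A(Tx)\rangle\le(s-r)(s_r-s).$$

Therefore $s_r>r$ if $r<s$, and $s_r<r$ if $r>s$.

Let $M(r)=m(r)+\log r$. For $r,t\in(0,d)$, we have

$$M(t)\le w\Big(x+\frac tr(y_r-x)\Big)+\log t, \tag{4.4}$$

with equality at $t=r$. Thus $M$ is also upper semicontinuous, and hence continuous. The derivative of the right side of (4.4) at $t=r$ is $1/r-1/s_r$, which is positive for $r<s$ and negative for $r>s$. It follows that the minimum of $M$ over a compact subinterval of $(0,s)$ can be attained only at the left endpoint, and its minimum over a compact subinterval of $(s,d)$ only at the right endpoint. So $M$ increases on $(0,s)$ and decreases on $(s,d)$. Since $Tx\in B_s$, we conclude that

$$re^{m(r)}\le se^{m(s)}\le g(x)\qquad(0<r<d). \tag{4.5}$$

Now let $p\in\Omega$ satisfy $k(p,x)>0$, and set

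$$\delta=\|p-Tp\|\,k(p,x)=\frac{\langle x-Tp,A(Tp)\rangle}{\|A(Tp)\|}.$$

If $0<r<\delta$, then $\langle z-Tp,A(Tp)\rangle>0$ whenever $\|z-x\|\le r$. By (4.3), we have $r<d$ and $m(r)\ge w(Tp)$. Letting $r\to\delta$ in (4.5), we obtain

$$g(x)\ge\delta e^{w(Tp)}=g(p)k(p,x).$$

The inequality $g(x)\ge g(p)k(p,x)$ is trivial when $k(p,x)\le0$, and this covers the case $x\in C$. Hence $g$ is a generator. □

## 5. Proximal mappings which are subgradient projections

In this section, we specialize to $A=\partial f$, where the criterion forces a rigid geometric form. We use the following notation:

- $f\colon E\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex, with nonempty set $C$ of minimizers, and is normalized by $\min f=0$;
- $\psi$ is the envelope (2.3), so that $\psi\ge0$ and $\psi^{-1}(0)=C$;
- a function is called *radial* on a component $D$ of $E\setminus C$ if its value at $x\in D$ depends only on $d_C(x)$.

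For $y\in D$ and $t\ge0$, put $y(t)=P_Cy+t(y-P_Cy)/d_C(y)$. Lemma 2.1 gives $d_C(y(t))=t$. In particular, $y(t)\in D$ for $t>0$. We also have $\|y(t)-y\|=|t-d_C(y)|$.

**Lemma 5.1.** *The function $f$ is radial on $D$ if and only if $\psi$ is radial on $D$.*

*Proof.* Let $y\in D$. Suppose that $f=\theta\circ d_C$ on $D$, and put $\theta(0)=0$. We have $\|x-y\|\ge|d_C(x)-d_C(y)|$ for all $x$. If $x\notin D$, then $[x,y]$ meets $C$, so $\|x-y\|\ge d_C(y)$. These bounds and the test points $y(t)$ show that

$$\psi(y)=\inf_{t\ge0}\Big\{\theta(t)+\tfrac12(t-d_C(y))^2\Big\}.$$

Thus $\psi$ is radial on $D$.

For the converse, we claim that

$$f(y)=\sup_{x\in D}\Big\{\psi(x)-\tfrac12\|x-y\|^2\Big\}. \tag{5.1}$$

The inequality $\ge$ follows from (2.3). Let $\ell\le f$ be a continuous affine function with linear part $a$ and $\ell(y)>0$, and put $x=y+J^{-1}a$. Since $\ell>0$ on $[y,x]$, we have $x\in D$. Moreover,

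$$\psi(x)\ge\ell(x)-\tfrac12\|a\|^2=\ell(y)+\tfrac12\|x-y\|^2 .$$

As $f(y)>0$, taking the supremum over these $\ell$ proves (5.1). If $\psi=\eta\circ d_C$ on $D$, then (5.1) and the same test points give $f(y)=\sup_{t>0}\{\eta(t)-\frac12(t-d_C(y))^2\}$. □

**Theorem 5.2.** *The proximal mapping $J_{\partial f}$ is a subgradient projection if and only if $f$ is radial on each component of $E\setminus C$. In this case, every generator is also radial on each component.*

*Proof.* Set $T=J_{\partial f}$, so that $v=\nabla\psi/\|\nabla\psi\|^2$.

Suppose first that $f$ is radial on each component $D$. By Lemma 5.1, $\psi=\eta\circ d_C$ on $D$. The function $\eta(t)=\psi(y(t))$ is convex, differentiable, and positive for $t>0$, with $\eta(0)=0$. Hence $\eta'$ is continuous and positive on $(0,\infty)$. Since $\|\nabla d_C\|=1$, the field $v$ is the gradient on $D$ of

$$x\mapsto\int_1^{d_C(x)}\frac{dt}{\eta'(t)} .$$

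Theorem 4.2 shows that $T$ is a subgradient projection.

Suppose next that $T$ has a generator $g$, and put $u=\log g$. By Lemmas 2.3 and 3.1,

$$\nabla u=\frac{\nabla\psi}{\|\nabla\psi\|^2}\quad\text{on }E\setminus C, \tag{5.2}$$

and both gradients are norm-to-weak continuous. The restrictions of $u$ and $\psi$ to finite dimensional subspaces are therefore of class $C^1$ where defined. After a translation, we may assume that $0\in C$. Fix a component $D$.

We show that $\|\nabla\psi\|$ is a function of $\psi$ on $D$. For $x\in D$, the set $\{t>0:tx\notin C\}$ is an interval $(t_0,\infty)$, and the corresponding points $tx$ lie in $D$. By convexity, $t\mapsto\psi(tx)$ has positive derivative on this interval and maps it onto $(0,\infty)$. For $c>0$, let $\pi_c(x)$ be the unique positive multiple of $x$ at which $\psi=c$.

By the implicit function theorem, $\pi_c$ maps each segment in $D$ to a $C^1$ curve in a subspace of dimension at most two. The function $\psi$ is constant along this curve, and by (5.2) so is $u$. Since $D$ is polygonally connected, $u\circ\pi_c$ has a constant value $\chi(c)$ on $D$. Thus $u=\chi\circ\psi$ on $D$, and restriction to one ray shows that $\chi$ is of class $C^1$. Now (5.2) gives $\chi'\circ\psi=\|\nabla\psi\|^{-2}$. Hence

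$$\|\nabla\psi\|=\sigma\circ\psi\quad\text{on }D$$

for a continuous function $\sigma\colon(0,\infty)\to(0,\infty)$.

Finally, fix $x\in D$, put $d=d_C(x)$, and let

$$m(r)=\min\{\psi(y):\|y-x\|\le r\}=\psi(y_r)\qquad(r\ge0).$$

The function $m$ is convex and continuous. It is positive on $[0,d)$, with $m(0)=\psi(x)$ and $m(d)=0$. For $0<r<d$, we have $y_r\in D$, and optimality gives $\langle x-y_r,\nabla\psi(y_r)\rangle=r\|\nabla\psi(y_r)\|$. Therefore

$$m(t)-m(r)\ge\langle y_t-y_r,\nabla\psi(y_r)\rangle\ge-(t-r)\,\sigma(m(r))\qquad(t\ge0).$$

So $-\sigma\circ m$ is a continuous selection of $\partial m$ on $(0,d)$, and $m'=-\sigma\circ m$ there. Integration yields

$$d_C(x)=\int_0^{\psi(x)}\frac{dc}{\sigma(c)} .$$

The right side is strictly increasing in $\psi(x)$, so $\psi$ is radial on $D$. Then $g=\exp(\chi\circ\psi)$ is radial on $D$, and so is $f$ by Lemma 5.1. □

Since the complement of a point is connected when $\dim E\ge2$, we obtain the following special case.

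**Corollary 5.3.** *Suppose that $\dim E\ge2$ and that $f$ has a unique minimizer $p$. Then $J_{\partial f}$ is a subgradient projection if and only if $f(x)$ depends only on $\|x-p\|$.*

General resolvents are less rigid. To see this, we use the following test; for the one dimensional case, see [7].

**Lemma 5.4.** *Let $E$ be a Hilbert space and $T=P_{g,h}$, where $g$ is of class $C^2$ on $\Omega_T$. Then $T$ is firmly nonexpansive if and only if $g\,\|\nabla^2g\|\le\|\nabla g\|^2$ on $\Omega_T$.*

*Proof.* At a point of $\Omega_T$, let $R$ be the orthogonal reflection in the hyperplane $(\nabla g)^\perp$, and put $G=g\nabla^2g/\|\nabla g\|^2$. Differentiating (1.3), we find that the derivative of $2T-I$ is $R(I-2G)$. As $G$ is self-adjoint and positive semidefinite, this operator has norm at most $1$ if and only if $\|G\|\le1$.

The mapping $2T-I$ is the identity on $\mathcal F(T)$ and is continuous on $E$ by (2.1). The convex set $\mathcal F(T)$ divides any segment into at most three pieces. Hence the bound on the derivative is equivalent to the nonexpansiveness of $2T-I$, that is, to the firm nonexpansiveness of $T$. □

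**Example 5.5.** On the Euclidean plane, let $g(x)=|x_1|^p+|x_2|^p$ with $p>2$; compare [7]. By homogeneity and symmetry, it suffices to apply Lemma 5.4 at the points $(1,t)$ with $0\le t\le1$. There the condition reads

$$(p-1)t^p-pt^{2p-2}\le1 .$$

The left side is largest when $t^{p-2}=1/2$. Thus $P_{g,\nabla g}$ is firmly nonexpansive exactly when $p-2\le4^{(p-1)/(p-2)}$, that is, when $p\le p_0$ with $p_0\approx7.22$.

For $2<p\le p_0$, this mapping is the resolvent of a maximal monotone operator $A$. By Theorem 4.3, every $J_{\lambda A}$ is a subgradient projection. Since $g$ is not radial, Theorem 5.2 shows that $A$ is not a subdifferential.

## 6. Linear subgradient projections

In this section, we remove the additional conditions from the description of linear subgradient projections in [8] and extend it to our class of Banach spaces.

**Theorem 6.1.** *Let $T\colon E\to E$ be linear and $M=\mathcal F(T)$. Then $T$ is a subgradient projection if and only if $M$ is closed and $T=(1-\lambda)I+\lambda P_M$ for some $\lambda\in(0,1]$.*

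*Proof.* By (1.3), the mapping $(1-\lambda)I+\lambda P_M$ is the subgradient projection of $d_M^{1/\lambda}$. This proves sufficiency.

Conversely, let $g$ be a generator of $T$. We may assume that $B=I-T\neq0$. By Lemma 2.2 and (2.1), $M$ is closed and $B$ is bounded. Thus $v(x)=JBx/\|Bx\|^2$ is norm-to-weak continuous, and $\nabla\log g=v$ on $\Omega=E\setminus M$.

We first show that $g$ is homogeneous. For $t>0$, we have $k(tx,ty)=k(x,y)$, so $x\mapsto g(tx)$ is also a generator. By Lemma 3.1, the ratio $g(tx)/g(x)$ is constant in $x$ on each component of $\Omega$. The same is true of its derivative $\langle x,v(x)\rangle$ at $t=1$. This function is even, and $\Omega$ is either connected or the union of two opposite half spaces. Hence

$$\langle x,v(x)\rangle=\kappa\qquad(x\in\Omega) \tag{6.1}$$

for a constant $\kappa$. Since $k(x,0)\le0$, we have $\kappa\ge1$. It follows that $g(tx)=t^\kappa g(x)$ for $t>0$. Being continuous at $0$, the function $g$ is bounded on bounded sets.

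Set $U=\kappa B$ and $Q=I-U$. By (6.1), we have $\|U\|\le1$ and $\langle Qx,v(x)\rangle=0$ on $\Omega$. The invertible operator $\exp(tQ)$ maps $M$ onto $M$, and hence $\Omega$ onto $\Omega$. Since $g$ is locally Lipschitz and Gâteaux differentiable on $\Omega$, the chain rule gives

$$g(\exp(tQ)y)=g(y)\qquad(y\in E,\ t\in\mathbb R). \tag{6.2}$$

We next show that $Qx\in M$ for every $x\in E$. Suppose that $z=Qx\in\Omega$, and define

$$F_n(t)=\langle\exp(tQ)U^nx,v(z)\rangle\qquad(n\ge0,\ t\in\mathbb R).$$

By (3.2) and (6.1), we have $\langle y,v(z)\rangle\le g(y)/g(z)+\kappa-1$ for all $y\in E$. Apply this to $y=\pm\exp(tQ)U^nx$. In view of (6.2) and $\|U^nx\|\le\|x\|$, there is a constant $K$ such that $|F_n(t)|\le K$ for all $n$ and $t$. Since $F_n'=F_n-F_{n+1}$, this bound implies that

$$F_n(t)=\int_0^\infty e^{-s}F_{n+1}(t+s)\,ds .$$

Iterating, we obtain $F_j(0)=\int_0^\infty\gamma_n(s)F_{j+n}(s)\,ds$ for $j\ge0$ and $n\ge1$, where

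$$\gamma_n(s)=\frac{s^{n-1}e^{-s}}{(n-1)!}$$

is a probability density with mean $n$ and variance $n$. Therefore

$$
\begin{aligned}
\kappa=\langle Qx,v(z)\rangle=F_0(0)-F_1(0)
&=\int_0^\infty\big(\gamma_{n+1}(s)-\gamma_n(s)\big)F_{n+1}(s)\,ds\\
&\le K\int_0^\infty\Big|\frac sn-1\Big|\gamma_n(s)\,ds\le\frac K{\sqrt n}
\end{aligned}
$$

for every $n\in\mathbb N$. This contradicts $\kappa\ge1$.

Finally, since $M$ is a subspace, (1.2) shows that $J(x-Qx)=\kappa JBx$ vanishes on $M$. Lemma 2.1 now gives $Q=P_M$. Hence $T=(1-\lambda)I+\lambda P_M$ with $\lambda=1/\kappa$. □
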